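\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{\bf A Short Proof of the Fixed-Point Theorem for Conservative
Software Reliability Assessments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose software fails according to a Bernoulli process, and the prior for
its failure probability is known only through the probabilities of finitely
many intervals. Salako and Muhammad showed that a unique fixed point gives
the smallest posterior probability of future failure-free operation, together
with a prior that yields it. We give a short, self-contained proof of their
theorem. After a classical linearization, everything depends on a function of
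one variable that rises, falls and rises again. Its shape locates the prior's
probability masses, and a single inequality then shows that the fixed point
exists, is unique, and is globally optimal.
\end{abstract}

\section{Introduction}

An assessor of safety-critical software seldom has enough evidence to defend
one particular prior distribution for the software's \emph{probability of
failure on demand}, $X$. It is easier to defend prior probabilities for a few
ranges of $X$. Many priors agree with such probabilities, and a cautious
assessor will claim only the reliability that all of them support once the
test results are known.

To formalize this, fix $0=y_0<y_1<\dots<y_n=1$. Put $I_1=[y_0,y_1]$ and
$I_i=(y_{i-1},y_i]$ for $i\geqslant2$, with closures $\bar I_i$. Let
$p_1,\dots,p_n$ be positive with sum $1$. Let $f,g:[0,1]\to[0,\infty)$ be
continuous, with $g$ bounded away from zero on at least one $I_i$. The
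assessor seeks
\begin{equation}\label{eq:general}
\inf_{\mathbb P}\ \frac{\mathbb E[f(X)]}{\mathbb E[g(X)]}
\qquad\text{subject to}\qquad
\mathbb P(X\in I_i)=p_i\quad(i=1,\dots,n).
\end{equation}
Here $g$ is the likelihood, so the ratio is a posterior expectation. Priors
that meet the constraints are called \emph{feasible}.

Such problems have a long history in robust Bayesian analysis (see
\citet{Berger1990}, \citet{MorenoCano1991}, \citet{Lavine1991}), and their
use in software assessment is known as \emph{conservative Bayesian inference}
(see \citet{Bishop2011}, \citet{Strigini2013}). \citet[Theorem~1]{SM2025}
solved \eqref{eq:general} explicitly for Bernoulli predictions, by studying
the gradient of a ratio in $n$ variables and comparing its possible local
minima. We instead replace the ratio by the difference $f-tg$. This device is
classical (see \citet{Dinkelbach1967}, \citet{Lavine1991},
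\citet{Wasserman1993}, and \citet{Cozman1997} for the link between the
optimization and Bayesian versions). Salako and Muhammad themselves use it for
a numerical iteration \citep[Section~3.4]{SM2025}, and for general optimality
conditions \citep[Theorem~2.9]{SM2026}. Our contribution is a brief
derivation of the whole explicit solution from it. Specifically, we:
\textbf{i)} read the worst-case prior from the graph of $f-tg$;
\textbf{ii)} obtain existence, uniqueness and optimality of the fixed point
from one inequality; \textbf{iii)} treat failure-free testing without a
limiting argument. Section~\ref{sec:results} states the results and
Section~\ref{sec:discussion} compares the proofs. Our arguments use only
elementary calculus and compactness, and assume nothing from the works cited.

\section{Results}\label{sec:results}

A \emph{placement} is a point $\bx$ of
$K=\bar I_1\times\dots\times\bar I_n$; it represents the prior with mass
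$p_i$ at $x_i$ for each $i$. Write
\[
F(\bx)=\sum_{i=1}^np_if(x_i),\qquad
G(\bx)=\sum_{i=1}^np_ig(x_i),\qquad \phi=F/G.
\]
Since $G>0$ on the compact set $K$, the function $\phi$ is continuous there,
and
\begin{equation}\label{eq:discrete}
\mu:=\inf_{x_1\in I_1,\dots,x_n\in I_n}\phi(\bx)=\min_K\phi .
\end{equation}
The following is the form of Dinkelbach's criterion that we need.

\begin{proposition}\label{prop:test}
\textup{(i)} Let $t\in\mathbb R$, and let $Z\subset K$ be a finite set
containing a minimizer of $F-tG$ over $K$. Then $\min_Z\phi=t$ if and only if
$t=\mu$.

\textup{(ii)} The infimum in \eqref{eq:general} equals $\mu$.
\end{proposition}
\begin{proof} Given in Appendix~\ref{app:prop}. \end{proof}

Now suppose that testing has produced $r$ failures and $k$ successes, and that
the assessor wants the probability of success on all of the next $m$ demands.
Then
\begin{equation}\label{eq:fg}
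f(x)=x^r(1-x)^{m+k},\qquad g(x)=x^r(1-x)^k .
\end{equation}
We allow any real $m,k,r>0$. As $g$ vanishes exactly at $0$ and $1$, the
standing assumption on $g$, which is also made in \citet{SM2025}, says that
$n\geqslant3$. (Section~\ref{sec:properties} covers $n\leqslant2$.) Define
\[
a=\frac r{r+m+k},\qquad b=\frac r{r+k},\qquad
h(x)=(1-x)^m\,\frac{r-x(m+k+r)}{r-x(k+r)}\quad(x\neq b).
\]
Given points $y_{**}<y_*$ and indices $j_1\leqslant j_2$ with
$y_{**}\in\bar I_{j_1}$ and $y_*\in\bar I_{j_2}$, define two placements by
\begin{equation}\label{eq:z}
z^{(1)}_i=\begin{cases}\min\{y_i,y_*\},&j_1<i\leqslant j_2,\\
y_{i-1},&\text{otherwise,}\end{cases}
\qquad
z^{(2)}_i=\begin{cases}\min\{y_i,y_*\},&j_1\leqslant i\leqslant j_2,\\
y_{i-1},&\text{otherwise.}\end{cases}
\end{equation}
They differ only in coordinate $j_1$. Put $\phi_1^*=\phi(\bz^{(1)})$ and
$\phi_2^*=\phi(\bz^{(2)})$.

\begin{theorem}[Salako and Muhammad]\label{thm:main}
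For $f,g$ as in \eqref{eq:fg}, exactly one triplet $(\phi^*,y_*,y_{**})$ with
$0\leqslant y_{**}<a<b<y_*\leqslant1$ satisfies
\begin{gather}
h(y_{**})=\phi^*=h(y_*),\label{eq:level}\\
\phi^*=\min\{\phi_1^*,\phi_2^*\}\label{eq:fixed}
\end{gather}
for some $j_1,j_2$ as above, and it does so for every such choice of
$j_1,j_2$. The number $\phi^*$ is the infimum \eqref{eq:discrete}. It is
attained by the prior
\begin{equation}\label{eq:prior}
\sum_{i=1}^np_i\,\delta_{z_i},\qquad\text{where}\quad
\bz=\begin{cases}\bz^{(1)},&\text{if }\phi^*=\phi_1^*,\\
\bz^{(2)},&\text{otherwise,}\end{cases}
\end{equation}
and $\delta_x$ is the unit mass at $x$. Moreover, $z_1=0$.
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:thm}. \end{proof}

This is Theorem~1 of \citet{SM2025} in shorter notation. Indeed,
$\min\{y_i,y_*\}$ equals $y_i$ for $i<j_2$ and $y_*$ for $i=j_2$, while
$f(0)=g(0)=0$. Writing out $\phi_1^*$ and $\phi_2^*$ for $j_1<j_2$ and for
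$j_1=j_2$ therefore gives the four quotients displayed there, and
\eqref{eq:prior} with $z_1=0$ is their prior~(4). The same method gives their
Corollary~1.

\begin{corollary}\label{cor:zero}
In \eqref{eq:fg} take $r=0$ and $m,k>0$, and let $n\geqslant2$. For
$y_*\in[0,1]$, let $z_i$ be the point of $\bar I_i$ nearest to $y_*$. Exactly
one pair $(\phi^*,y_*)$ satisfies
\[
\phi^*=(1-y_*)^m(m+k)/k=\phi(\bz).
\]
For this pair, $\phi^*$ is the infimum \eqref{eq:discrete}, attained by the
prior $\sum_ip_i\delta_{z_i}$.
\end{corollary}
\begin{proof}
Now $h(x)=(1-x)^m(m+k)/k$ decreases strictly from $(m+k)/k$ to $0$, so it
takes the value $\mu\in[0,1]$ exactly once. Given $y_*$, put $t=h(y_*)$. On
$(0,1)$ we have $(f-tg)'=g'\,(h-t)$ and $g'<0$, so $f-tg$ decreases up to
$y_*$ and increases afterwards. Hence $\bz$ minimizes $F-tG$. By
Proposition~\ref{prop:test}(i), $\phi(\bz)=t$ if and only if $t=\mu$.
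\end{proof}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=1.15]
\draw[gray] (0,0)--(10,0);
\draw[thick,domain=0:10,samples=100,smooth] plot (\x,{sin(36*\x)});
\foreach \s/\n in {0/0,1.2/1,3.6/2,5.6/3,8.6/4,10/5}
  {\draw[dotted] (\s,1.2)--(\s,-1.3) node[below] {$y_{\n}$};}
\draw[dashed] (2.5,1)--(2.5,-1.3) node[below] {$y_{**}$};
\draw[dashed] (7.5,-1)--(7.5,-1.3) node[below] {$y_{*}$};
\foreach \s in {0,5.6,7.5,8.6}
  {\fill (\s,{sin(36*\s)}) circle (2.5pt);}
\foreach \s in {1.2,3.6}
  {\draw[fill=white] (\s,{sin(36*\s)}) circle (2.5pt);}
\end{tikzpicture}
\caption{\textit{Schematic graph of $f-tg$, with $j_1=2$ and $j_2=4$. Open
dots mark the two candidates for the minimum on $\bar I_{j_1}$. Filled dots
mark the minima on the other intervals.}}
\label{fig:shape}
\end{figure}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with Earlier Proofs}

The proof in \citet[Appendix~B]{SM2025} starts from
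$\partial\phi/\partial x_i$. Its sign depends on the current value of $\phi$,
so moving one mass changes where the others should go. To handle this
coupling, the proof sorts placements into three families and builds piecewise
rational functions from them. It shows that each such function meets $h$ just
once, checking one-sided derivatives where pieces join, and then compares the
resulting candidates for the minimum. It also locates the stationary points of
$h$ between $a$ and $b$.

Holding $t$ fixed removes the coupling, because $F-tG$ can be minimized one
coordinate at a time. Its minimizers are global from the outset, so none of
the steps just listed is needed. We retain from that proof the function $h$
and the fact that it decreases outside $[a,b]$, which we verify by factoring.

The later Theorem~2.9 of \citet{SM2026} says, for general analytic $f$ and
$g$, that the optimal masses can be placed at minimizers of $f-\phi^*g$ on the
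cells of the partition. It leaves those minimizers to be found in each
application. That paper also revisits the Bernoulli problem. According to its
contents and list of figures, on which this last comparison rests, its
six-page Appendix~M again uses the three families of placements.

\subsection{Properties of the Solution}\label{sec:properties}

Salako and Muhammad call $y_{**}$ a ``repeller'' and $y_*$ an ``attractor''.
These points are the peak and the trough of $f-\phi^*g$, and each mass sits at
a lowest point of this graph within its own interval
(Figure~\ref{fig:shape}). That point may be an excluded endpoint of $I_i$. So,
as in the original theorem, \eqref{eq:prior} is a limit of feasible priors and
need not be feasible itself.

If $r>0$ and $n\leqslant2$, the standing assumption fails and the infimum is
$0$, as \citet{SM2025} observe. To see this, let $x_n\uparrow1$, keeping
$x_1=0$ when $n=2$. Then $\phi=(1-x_n)^m\to0$, and the priors converge to
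$\delta_1$ or to $p_1\delta_0+p_2\delta_1$. These cases can only be read as
limits: the ratio is $0/0$ at the limiting prior, and $h$ has no zero in
$[0,a)$.

\subsection{Practical Implications and Limitations}

A reliability target $t\in(0,1)$ can be checked without finding the fixed
point. Solve $h=t$ on $[0,a)$ and on $(b,1]$, and form the placements
\eqref{eq:z} from the two roots. Every feasible prior meets the target if and
only if both placements do. Necessity is clear, and sufficiency follows from
inequality \eqref{eq:key} below.

The Bernoulli model enters mainly through the shape of $f-tg$.
Proposition~\ref{prop:test} applies to other models, but their differences may
have more turning points, and two candidate placements may then be too few.

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\begin{description}
\item[Appendix A:] The linearization (Proposition~\ref{prop:test}).
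\item[Appendix B:] The fixed point and its prior (Theorem~\ref{thm:main}).
\end{description}

\section{Proof of Proposition~\ref{prop:test}}\label{app:prop}

(i) Put $T=\min_Z\phi$, so that $T\geqslant\mu$. Let $\bz\in Z$ minimize
$F-tG=G\,(\phi-t)$ over $K$, and let $\bx\in K$ satisfy $\phi(\bx)=\mu$. Then
\begin{equation}\label{eq:key}
G(\bz)\,(T-t)\ \leqslant\ G(\bz)\,(\phi(\bz)-t)\ \leqslant\
G(\bx)\,(\mu-t).
\end{equation}
Recall that $G>0$. If $t=\mu$, then \eqref{eq:key} gives
$T\leqslant t=\mu\leqslant T$. If $T=t$, it gives
$t\leqslant\mu\leqslant T=t$.

(ii) Every feasible prior satisfies
\[
\mathbb E[f(X)]-\mu\,\mathbb E[g(X)]\ \geqslant\
\sum_{i=1}^np_i\min_{\bar I_i}(f-\mu g)=\min_K(F-\mu G)=0,
\]
so its ratio is at least $\mu$. The priors $\sum_ip_i\delta_{x_i}$ with
$x_i\in I_i$ are feasible, and their ratios have infimum $\mu$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

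Step~I finds the shape of $f-tg$, Step~II minimizes it on each interval, and
Step~III applies Proposition~\ref{prop:test}(i). In the first two steps, fix
any $t\in(0,1]$ and write $u=f-tg$.

\medskip\noindent\textbf{Step I: $u$ rises, falls and rises.}
On $(0,1)$,
\[
f'(x)=\frac ra\,x^{r-1}(1-x)^{m+k-1}(a-x),\qquad
g'(x)=\frac rb\,x^{r-1}(1-x)^{k-1}(b-x).
\]
Away from $b$, their quotient is
\[
h(x)=\frac ba\,(1-x)^m\Bigl(1+\frac{b-a}{x-b}\Bigr).
\]
The two non-constant factors are positive and strictly decreasing on $[0,a)$
and on $(b,1)$. So $h$ decreases strictly from $1$ to $0$ on $[0,a]$, and from
$+\infty$ to $0$ on $(b,1]$. Thus $h=t$ has exactly one root $y_{**}$ in
$[0,a)$ and exactly one root $y_*$ in $(b,1]$.

On $[a,b]$ we have $f'\leqslant0\leqslant g'$, so $u'\leqslant0$. Elsewhere in
$(0,1)$ we have $u'=g'\,(h-t)$, with $g'>0$ on $(0,a)$ and $g'<0$ on $(b,1)$.
Therefore
\begin{equation}\label{eq:shape}
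u\text{ increases on }[0,y_{**}],\quad
\text{decreases on }[y_{**},y_*],\quad
\text{and increases on }[y_*,1].
\end{equation}

\medskip\noindent\textbf{Step II: one of $\bz^{(1)},\bz^{(2)}$ minimizes
$F-tG$.}
Take any $j_1,j_2$ with $y_{**}\in\bar I_{j_1}$ and $y_*\in\bar I_{j_2}$.
Since $y_{**}<y_*$, we have $j_1\leqslant j_2$. By \eqref{eq:shape}, $u$
attains its minimum over $\bar I_i$
\begin{itemize}
\item at $y_{i-1}$ if $i<j_1$ or $i>j_2$, because $u$ increases on
$\bar I_i$;
\item at $\min\{y_i,y_*\}$ if $j_1<i\leqslant j_2$, because
$y_{**}\leqslant y_{i-1}\leqslant y_*$;
\item at $y_{i-1}$ or $\min\{y_i,y_*\}$ if $i=j_1$, because these points
minimize $u$ on $[y_{i-1},y_{**}]$ and $[y_{**},y_i]$, respectively.
\end{itemize}
These are the locations in \eqref{eq:z}. Hence $\bz^{(1)}$ or $\bz^{(2)}$
minimizes $F(\bx)-tG(\bx)=\sum_ip_iu(x_i)$ over $K$.

\medskip\noindent\textbf{Step III: the fixed point and its prior.}
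By Step~I, the triplets in the stated range that satisfy \eqref{eq:level}
correspond one-to-one to the values $\phi^*=t\in(0,1]$. By Step~II and
Proposition~\ref{prop:test}(i) with $Z=\{\bz^{(1)},\bz^{(2)}\}$, such a
triplet satisfies \eqref{eq:fixed} if and only if $t=\mu$, whichever $j_1,j_2$
are chosen. Also $\mu\in(0,1]$, because $f\leqslant g$ and $f>0$ on
$\bar I_2\subset(0,1)$. So there is exactly one solution, and it has
$\phi^*=\mu$. By \eqref{eq:fixed}, the prior \eqref{eq:prior} attains this
value.

It remains to check that $z_1=0$. By \eqref{eq:z}, $z^{(1)}_1=0$ always, and
$z^{(2)}_1=0$ if $j_1>1$. Let $j_1=1$. The value $\phi(\bx)$ is the mean of
the numbers $(1-x_1)^m\geqslant\dots\geqslant(1-x_n)^m$ with weights
$p_ig(x_i)$. Since $g(0)=0$, passing from $\bz^{(2)}$ to $\bz^{(1)}$ just
deletes the largest number from this mean. Thus $\phi_1^*\leqslant\phi_2^*$,
and \eqref{eq:prior} selects $\bz^{(1)}$. \qed

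\end{document}
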